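\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}

\newcommand{\md}{\mathrm{d}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\re}{\operatorname{Re}}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemme}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
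\newtheorem{coro}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rmq}{Remark}[section]

\title{Approximate controllability and global feedback stabilization of the
Schr\"odinger equation with a polarizability term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\hrule
\begin{abstract}
We study a Schr\"odinger equation with smooth potentials on a smooth bounded domain of
any dimension. A scalar control acts through a dipolar and a polarizability term.
After normalizing two additive constants, which only affect the global phase, we prove
that the system is approximately controllable in $L^2$ if and only if an arbitrarily
small continuous feedback makes the ground state globally asymptotically stable, in
the norm of $L^2$, $H^1$ or $H^2$. The feedback can be autonomous with one auxiliary
angle, or time-varying without memory. No coupling or non-resonance assumption is
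made. No initial state is excluded, which is impossible in finite dimension. These
feedback laws depend on the global phase. For a controllable system we also construct
a phase independent one, which attracts every state not orthogonal to the ground
state. The proof uses the root decomposition of the averaged system, a closed-loop
averaging result, and sweeps of the spectrum from infinity downwards. It gives no rate
of convergence.
\end{abstract}
\hrule

\section{Introduction}

\subsection{Main results}

Let $D\subset\R^d$ be a bounded connected open set with smooth boundary and let
$V,Q_1,Q_2\in C^\infty(\overline D,\R)$. A particle with dipolar moment $Q_1$ and
polarizability moment $Q_2$, placed in an electric field of real amplitude $u(t)$, obeys
\begin{equation}\label{syst}
\left\{
\begin{aligned}
i\partial_t\psi&=(-\Delta+V)\psi+u(t)Q_1\psi+u(t)^2Q_2\psi,\quad x\in D,\\
\psi_{|\partial D}&=0.
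\end{aligned}
\right.
\end{equation}
The bilinear case $Q_2=0$ is allowed. Let $H:=-\Delta+V$ with Dirichlet conditions, let
$\lambda_1<\lambda_2\le\dots$ be its eigenvalues and let $(\phi_k)_{k\ge1}$ be an
orthonormal basis of eigenvectors. The ground state $\phi:=\phi_1$ is taken real. We
write $\psi_k:=\lag\psi,\phi_k\rag$ and $\CC:=\{c\phi\,;\,|c|=1\}$.

Adding constants to $V$ and $Q_2$ only multiplies the solutions by a time dependent
phase. We fix these two constants by
\begin{equation}\label{gauge}
\lambda_1=0,\qquad\lag Q_2\phi,\phi\rag=0 .
\end{equation}
Then $\phi$ is an equilibrium for $u=0$. Let $\HH^0:=L^2$, $\HH^1:=H^1_0$ and
$\HH^2:=H^2\cap H^1_0$, with the norms $\|y\|_s:=\|(1+H-\lambda_1)^{s/2}y\|_{L^2}$. Let
$S$ be the unit sphere of $L^2$ and $S^s:=S\cap\HH^s$. Since $Q_1$ and $Q_2$ are bounded
on $\HH^s$, system \eqref{syst} is well posed on $S^s$ for $u\in L^2_{loc}$. Solutions
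are understood in the mild sense and are continuous with values in $\HH^s$.

System \eqref{syst} is \emph{approximately controllable} if for all $\psi^0,\psi^1\in S$
and $\eta>0$ there are $T>0$, $u\in L^2(0,T)$ and $|c|=1$ such that the solution issued
from $\psi^0$ satisfies $\|\psi(T)-c\psi^1\|_0<\eta$.

We close the loop in two ways. The first is a time-varying law $u=U(t,\psi)$. The second
is an oscillating law whose frequency depends on the state:
\begin{equation}\label{osc}
u=U(\theta,\psi),\qquad\dot\theta=\Omega(\theta,\psi),\qquad\theta\in\T:=\R/\Z .
\end{equation}
System \eqref{syst},\eqref{osc} is autonomous.

\begin{defi}\label{def_stab}
A feedback law \emph{stabilizes $\phi$ globally in $\HH^s$} if the following holds.
\begin{enumerate}[a)]
\item For every initial time $t_0\ge0$, every $\psi(t_0)\in S^s$ and, in the case
\eqref{osc}, every $\theta(t_0)$, the closed-loop system has a unique solution on
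$[t_0,+\infty)$.
\item There are $C,c>0$ such that every solution with $\|\psi(t_0)-\phi\|_s\le c$
satisfies $\|\psi(t)-\phi\|_s\le C\|\psi(t_0)-\phi\|_s$ for all $t\ge t_0$.
\item Every solution satisfies $\|\psi(t)-\phi\|_s\to0$ as $t\to+\infty$.
\end{enumerate}
\end{defi}

\begin{theo}\label{main}
Assume \eqref{gauge}. Let $s\in\{0,1,2\}$ and $\bar u>0$. The following statements are
equivalent.
\begin{enumerate}[i)]
\item System \eqref{syst} is approximately controllable.
\item There are continuous functions $U:\T\times S^s\to[-\bar u,\bar u]$ and
$\Omega:\T\times S^s\to[0,4]$, of class $C^\infty$ where $\psi\ne\phi$, such that
\eqref{osc} stabilizes $\phi$ globally in $\HH^s$.
\item There is a $C^\infty$ function $U:[0,+\infty)\times S^s\to[-\bar u,\bar u]$ such
that $u=U(t,\psi)$ stabilizes $\phi$ globally in $\HH^s$.
\end{enumerate}
\end{theo}

These feedback laws depend on the global phase of $\psi$. This dependence can be removed
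at the cost of a set of initial states of real codimension two.

\begin{theo}\label{main2}
Assume that \eqref{syst} is approximately controllable; \eqref{gauge} is not required.
Let $s\in\{0,1,2\}$ and $\bar u>0$. There are continuous functions
$U:\T\times S^s\to[-\bar u,\bar u]$ and $\Omega:\T\times S^s\to[0,4]$, independent of
the global phase of $\psi$ and of class $C^\infty$ where $0<|\psi_1|<1$, with the
following properties. System \eqref{syst},\eqref{osc} has unique global solutions, $\CC$
is stable in $\HH^s$, and $\operatorname{dist}_{\HH^s}(\psi(t),\CC)\to0$ whenever
$\lag\psi(0),\phi\rag\ne0$.
\end{theo}

Every controllability criterion thus becomes a stabilization result. The proof also gives
the following one directly.

\begin{coro}\label{coro}
Assume that the eigenvalues of $H$ are simple and that, for each $k\ge2$, one of the
numbers $\lag Q_1\phi,\phi_k\rag$, $\lag Q_2\phi,\phi_k\rag$ is not zero. Then the
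conclusion of Theorem \ref{main2} holds, and under \eqref{gauge} so do statements i), ii)
and iii).
\end{coro}

\begin{rmq}
A continuous feedback cannot stabilize a point globally on a finite dimensional sphere,
because such a sphere is not contractible (see \cite{Al} for this obstruction in quantum
control). So Theorem \ref{main} fails for controllable Galerkin approximations of
\eqref{syst}. For a similar reason, an exceptional set is unavoidable in Theorem
\ref{main2} when solutions depend continuously on their data. Suppose that $\CC$ were
stable and globally attractive. The compact disc
$\{z\phi+\sqrt{1-|z|^2}\,\phi_2\,;\,|z|\le1\}$ would then enter $\{\psi_1\ne0\}$ in
finite time. Its boundary would stay in $\CC$, with $\psi_1$ winding once around $0$. This
is impossible.
\end{rmq}

\subsection{A review of previous results}

Our starting point is the article \cite{Mo} of Morancey. It adapts to \eqref{syst} the
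controls $\alpha+\beta\sin(t/\varepsilon)$ used in finite dimension by Coron, Grigoriu,
Lefter and Turinici \cite{CGLT}. Morancey assumes the coupling condition of Corollary
\ref{coro}, that $Q_1$ misses only finitely many levels, and a non-resonance condition
stronger than the simplicity of the spectrum. He stabilizes the \emph{averaged} system,
semi-globally and weakly in $H^2$. For \eqref{syst} itself this gives open-loop controls,
which keep a solution with $H^4$ data near $\CC$ during a bounded time interval.
Approximate stabilization of \eqref{syst} is left open there. Corollary \ref{coro} gives
asymptotic stabilization in norm, under weaker assumptions and with different feedback
laws.

For $Q_2=0$, the Lyapunov method of Nersesyan \cite{N} and Beauchard and Nersesyan
\cite{BN} gives semi-global weak $H^2$ stabilization when the ground state is coupled to
every level without resonances. Beauchard and Mirrahimi \cite{BM} obtain practical
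stabilization in a one dimensional well. Coron, Gagnon and Morancey \cite{CGM} prove rapid
stabilization of a linearized one dimensional equation.

Controllability is known in much greater generality. Boscain, Caponigro, Chambrion and
Sigalotti \cite[Theorem 2.6]{BCCS} prove it for $Q_2=0$ when the levels are connected by
a chain of non-resonant transitions, and Boussa\"id, Caponigro and Chambrion \cite{BCC}
treat the polarizability term. See also \cite{MS} for genericity and \cite{MN} for exact
controllability in dimension one. In the situations of \cite{BCCS,BCC}, infinitely many
levels may be uncoupled from the ground state.

In finite dimension, Coron \cite{Co} proved that driftless systems on $\R^n$ satisfying
the Lie rank condition are globally stabilizable by time-periodic feedback. Theorem
\ref{main} is a statement of this kind for a partial differential equation with drift. We
know of no earlier result deducing the stabilizability of \eqref{syst} from approximate
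controllability alone, even for $Q_2=0$.

Several of our tools come from elsewhere. The rotating frame of Section \ref{sect_lie} is
close to that of \cite{BCCS}, and closed dynamical Lie algebras are studied by Keyl
\cite{Ke}. Propositions \ref{prop_rank} and \ref{prop_su} are an analogue of the finite
dimensional alternative between $\mathfrak{su}$ and $\mathfrak{sp}$ of Albertini and
D'Alessandro \cite{AD}. The root arguments are classical; see Neeb \cite{Ne} for their use
in infinite dimension. Generating flows by brackets with state dependent coefficients is
in the spirit of Agrachev and Caponigro \cite{AC}. The removal of the exceptional set is
inspired by Kakutani's use of the shift to contract the Hilbert sphere \cite{Ka}.

\subsection{Structure of this article}

Section \ref{sect_lie} shows that, for a controllable system, the averaged control
operators generate all rotations of finitely many modes. Section \ref{sect_avg} shows that
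small oscillating feedback laws reproduce such rotations with state dependent angles. The
approximation is uniform on bounded sets. It controls the low modes and the norm of the
high modes, but not the position of the high modes. In Section \ref{sect_stab} we apply
these feedback laws to the modes in decreasing order. In that order only the norm of the
high modes matters, so no compactness of the trajectories is needed.

From now on \eqref{gauge} is assumed.

\section{The Lie algebra of the averaged system}\label{sect_lie}

\subsection{Definition of the averaged operators}

Let $\Pi_\lambda$ be the orthogonal projection onto $\ker(H-\lambda)$ and let
$Z:=\sum_\lambda\Pi_\lambda Q_2\Pi_\lambda$. As $u^2\ge0$, the operator $Z$ will act as a
second drift. We choose the eigenvectors so that $Z\phi_k=z_k\phi_k$, and we set
$\Lambda_k:=(\lambda_k,z_k)$. By \eqref{gauge}, $\Lambda_1=0$. Let $E$ be the space of
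finite linear combinations of the $\phi_k$. Let $P_m$ be the orthogonal projection onto
the span of $\phi_1,\dots,\phi_m$, with $P_0=0$.

A bounded operator $X$ on $L^2$ is \emph{homogeneous of degree} $\omega\in\R^2$ if
$\lag X\phi_l,\phi_k\rag=0$ whenever $\Lambda_k\ne\Lambda_l+\omega$. Such an operator maps
$\ker(H-\lambda)$ into $\ker(H-\lambda-\omega_1)$. Hence it preserves $E$ and is bounded on
each $\HH^s$. For $\bt=(t_1,t_2)\in\R^2$ and $j\in\{1,2\}$ we set
\[
\Gamma(\bt):=e^{-i(t_1H+t_2Z)},\qquad Q_j(\bt):=\Gamma(\bt)^{-1}Q_j\Gamma(\bt),
\]
\[
Q_{j,\omega}:=\M_{t_2}\M_{t_1}\big[e^{-i\omega\cdot\bt}Q_j(\bt)\big],
\qquad\text{where }\M_t:=\lim_{T\to\infty}\frac1T\int_0^T\cdot\;\md t .
\]
The means exist strongly in $\HH^s$, because the $Q_j(\bt)$ are uniformly bounded and each
$Q_j(\bt)\phi_l$ is a uniformly convergent trigonometric series. The matrix of
$Q_{j,\omega}$ consists of the entries of $Q_j$ for which $\Lambda_k=\Lambda_l+\omega$. In
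particular $Q_{j,\omega}^*=Q_{j,-\omega}$.

Let $\fl=\bigoplus_\omega\fl_\omega$ be the complex Lie algebra generated by the
$Q_{j,\omega}$, graded by the degree. Let $\fg_\omega$ be the closure of $\fl_\omega$ for
the weak-$*$ topology, given by the duality with trace class operators. The bracket is
separately weak-$*$ continuous. So the algebraic sum $\fg:=\bigoplus_\omega\fg_\omega$ is a
graded Lie algebra, stable under adjoints. We use the rank condition
\begin{equation}\label{rank}
\C\phi+\fl\phi=E .
\end{equation}

\subsection{Controllability implies the rank condition}

\begin{prop}\label{prop_rank}
If \eqref{syst} is approximately controllable, then \eqref{rank} holds.
\end{prop}

\begin{proof}
We let an operator $X$ act on tensors of order $n$ by
$X^{(n)}:=\sum1\otimes\dots\otimes X\otimes\dots\otimes1$. Let $W\subset E^{\otimes n}$ be
the smallest subspace containing $\phi^{\otimes n}$ and stable under $X^{(n)}$ for all
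$X\in\fl$. It is spanned by symmetric eigenvectors of $H^{(n)}$. For $v\in W$ we have
$Q_j^{(n)}v=\sum_\omega Q_{j,\omega}^{(n)}v\in\overline W$. So $\overline W$ is stable under
$Q_1^{(n)}$, $Q_2^{(n)}$ and $e^{-itH^{(n)}}$. By the Dyson series,
$\psi(t)^{\otimes n}\in\overline W$ for every solution issued from $\phi$. By
controllability, $\overline W$ contains $\psi^{\otimes n}$ for all $\psi\in S$, hence all
symmetric tensors. The eigenspaces of $H^{(n)}$ have finite dimension. Therefore, for each
$\lambda$, the space $W_\lambda:=W\cap\ker(H^{(n)}-\lambda)$ consists of all symmetric
tensors of energy $\lambda$.

Choose homogeneous elements $X_1,X_2,\dots$ of $\fl$ such that the $X_l\phi$ form a basis of
$(\C\phi+\fl\phi)\cap\phi^\perp$. These vectors are eigenvectors of $H$. Complete them into
a basis $(e_l)$ of $E\cap\phi^\perp$ made of eigenvectors of $H$. Assume that \eqref{rank}
fails. Then at least one vector has been added. Let $\lambda$ be its eigenvalue and take
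$n\ge\lambda/\lambda_2$.

The symmetric products $e_{l_1}\cdots e_{l_p}\phi^{n-p}$ of energy $\lambda$ form a basis of
$W_\lambda$. So $\dim W_\lambda$ is the number of multisets of vectors $e_l$ whose
eigenvalues add up to $\lambda$. On the other hand, the $X_l$ span a complement in $\fl$ of
the subalgebra $\{X\in\fl\,;\,X\phi\in\C\phi\}$. By the Poincar\'e--Birkhoff--Witt theorem,
$W$ is spanned by the vectors $X_{l_1}^{(n)}\cdots X_{l_p}^{(n)}\phi^{\otimes n}$ with
$l_1\le\dots\le l_p$. So $\dim W_\lambda$ is at most the number of those multisets which
contain no added vector. This number is strictly smaller, a contradiction.
\end{proof}

\subsection{The rank condition gives all finite rotations}

\begin{prop}\label{prop_su}
Assume \eqref{rank}. For every $m$, the algebra $\fg$ contains all traceless operators of
$P_mL^2$, extended by zero.
\end{prop}

\begin{proof}
\emph{First step: weights and roots.} Let $\mathfrak h$ be a maximal real space of commuting
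self-adjoint elements of $\fg_0$, and let $\ft:=\mathfrak h+\R H+\R Z$. The elements of
$\ft$ commute and preserve the eigenspaces of $H$. So $E$ is the sum of finite dimensional
joint eigenspaces $E^\mu$. The linear forms $\mu$ on $\ft$ with $E^\mu\ne0$ are the
\emph{weights}. They satisfy $\mu(H)\ge0$. The weight $\mu_1$ of $\phi$ is the only one with
$\mu(H)=0$, and $E^{\mu_1}=\C\phi$. For a linear form $\alpha$ on $\ft$ let
\[
\fg^\alpha:=\{X\in\fg\,;\,XE^\mu\subset E^{\mu+\alpha}\text{ for all }\mu\}.
\]
We call $\alpha$ a \emph{root} if $\alpha\ne0$ and $\fg^\alpha\ne0$. By maximality,
$\fg^0=\mathfrak h+i\mathfrak h$.

The strong closure $K$ of $e^{i\ft}$ is a compact abelian group. Conjugation by $e^{i\ft}$
preserves the weak-$*$ closed space $\fg_\omega$, and hence so does conjugation by $K$. For
$X\in\fg_\omega$, the Fourier coefficients of $k\mapsto kXk^{-1}$ therefore lie in
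$\fg_\omega$. In other words, the operator made of the blocks $E^\mu\to E^{\mu+\alpha}$ of
$X$ belongs to $\fg^\alpha$. With \eqref{rank} this gives
\begin{equation}\label{reach}
\fg^{\mu-\mu_1}\phi\ne0\quad\text{for every weight }\mu\ne\mu_1 .
\end{equation}

\emph{Second step: each root gives a copy of $\mathfrak{sl}_2$.} Let $\alpha$ be a root,
$0\ne X\in\fg^\alpha$ and $h:=[X,X^*]\in\mathfrak h$. We claim that $\alpha(h)>0$. Exchanging
$X$ and $X^*$ does not change $\alpha(h)$, so we may assume $\alpha(H)\ge0$. Only finitely
many weights lie below a given energy, so $X^*$ is locally nilpotent on $E$. Take a weight
vector $w$ with $X^*w\ne0$. Let $v$ be the last nonzero vector $(X^*)^nw$ and let $\mu$ be
its weight. Then $X^*v=0$, and $Xv\ne0$ because $v$ lies in the range of $X^*$. Thus
$\mu(h)\|v\|^2=-\|Xv\|^2<0$. The relation $[h,X]=\alpha(h)X$ gives
\[
\|X^{n+1}v\|^2=-(n+1)\Big(\mu(h)+\frac n2\alpha(h)\Big)\|X^nv\|^2 .
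\]
If $\alpha(h)\le0$, this contradicts the boundedness of $X$.

Rescale $X$ so that $\alpha(h)=2$, and write $X_\alpha,h_\alpha$ for $X,h$. Then
$(X_\alpha,h_\alpha,X_\alpha^*)$ is an $\mathfrak{sl}_2$-triple. As $h_\alpha$ is bounded,
$X_\alpha$ is nilpotent. Conjugation by $e^{X_\alpha}e^{-X_\alpha^*}e^{X_\alpha}$ preserves
$\fg$ and sends $h'\in\ft$ to $h'-\alpha(h')h_\alpha$. So the reflection
$s_\alpha\mu:=\mu-\mu(h_\alpha)\alpha$ permutes the roots, and permutes the weights with
their multiplicities. The same conjugation preserves the $\mathfrak{sl}_2$-module
\[
\C X_\alpha^*\oplus\fg^0\oplus\bigoplus_{n\ge1}\fg^{n\alpha}
\]
and exchanges the eigenspaces of $\operatorname{ad}h_\alpha$ for $2n$ and $-2n$ in it. Hence
$\fg^\alpha=\C X_\alpha$, and $2\alpha$ is not a root.

\emph{Third step: all differences of weights are roots.} Let $\mu\ne\mu_1$ be a weight and
$\alpha:=\mu-\mu_1$. We have $X_\alpha^*\phi=0$. By \eqref{reach}, $X_\alpha\phi\ne0$ and
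$\mu_1+2\alpha$ is not a weight. So $\phi$ generates an $\mathfrak{sl}_2$-module of dimension
two. Thus $\mu_1(h_\alpha)=-1$ and $s_\alpha\mu_1=\mu$. It follows that $\dim E^\mu=1$.
Applying $s_\alpha$ to the roots in \eqref{reach}, we see that the difference of any two
distinct weights is a root.

Since twice a root is never a root, no three distinct weights are in arithmetic progression.
So $X_\gamma^2=0$ for every root $\gamma$. Consequently, for every weight $\mu$,
\begin{equation}\label{pm1}
\mu(h_\gamma)\in\{-1,0,1\}\quad\text{and}\quad\mu-\mu(h_\gamma)\gamma\text{ is a weight}.
\end{equation}

\emph{Fourth step: root vectors have rank one.} Suppose that a root $\alpha$ is a difference
of weights in two ways. Then there are weights $\mu$, $\mu+\alpha$, $\mu+\beta$,
$\mu+\alpha+\beta$ with $\beta\ne0$. Let $\nu$ be a weight whose energy $\nu(H)$ is more than
twice the energy of each of these four. One of $\nu\pm\alpha$ is not a weight, and one of
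$\nu\pm\beta$ is not a weight. After relabelling the vertices of the parallelogram, we may
assume that neither $\nu+\alpha$ nor $\nu+\beta$ is a weight.

Let $\gamma:=\nu-\mu$. As $\gamma(h_\gamma)=2$, \eqref{pm1} gives $\mu(h_\gamma)=-1$. If
$(\mu+\alpha)(h_\gamma)$ were $-1$, then $\nu+\alpha$ would be a weight. So
$\alpha(h_\gamma)\ge1$, and likewise $\beta(h_\gamma)\ge1$. Hence
$(\mu+\alpha+\beta)(h_\gamma)=1$, and $(\mu+\alpha+\beta)+\mu-\nu$ is a weight. Its energy is
negative, a contradiction.

Thus, for distinct weights $\mu$ and $\nu$, the operator $X_{\nu-\mu}$ maps the line $E^\mu$
onto the line $E^\nu$ and vanishes on the other weight spaces. These operators generate all
traceless operators on any finite sum of weight spaces. Such a sum can be chosen to contain
$P_mL^2$.
\end{proof}

\section{Closed-loop approximation by averaging}\label{sect_avg}

\subsection{Setting and statement}

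Fix $\sigma\in\{0,1,2\}$. To follow both the weak limit of a sequence and the limit of its
norms, we introduce
\[
\KK:=\{\xi=(y,a)\in\HH^\sigma\times\R\,;\,\|y\|_\sigma^2\le a\},\qquad
\operatorname{dist}(\xi,\xi'):=|a-a'|+\sum_k2^{-k}|y_k-y'_k| .
\]
Topological notions in $\KK$ refer to this distance. The sets $\KK_R:=\{a\le R\}$ are compact.
We identify $y\in\HH^\sigma$ with $(y,\|y\|_\sigma^2)$. The \emph{coordinates} of $\xi$ are
$a,y_1,y_2,\dots$

Let $\TT$ be the compact group of unitary operators which are diagonal in the basis $(\phi_k)$
and fix $\phi$. It acts on $\KK$ by isometries, and it contains every $\Gamma(\bt)$ by
\eqref{gauge}. The word \emph{invariant} refers to this action.

A function on $\KK$ is \emph{regular} if it has the form $\Phi(a,p_1(y),\dots,p_l(y))$. Here
$\Phi$ is real and smooth. Each $p_n$ is a real linear or quadratic form on the real Hilbert
space $\HH^\sigma$, weakly continuous on bounded sets, whose translates $p_n\circ\Gamma(\bt)$
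span a finite dimensional space. A regular function $g$ is continuous on $\KK$. It is smooth
for the norm, with derivatives bounded on bounded sets, and
$(\bt,y)\mapsto g(\Gamma(\bt)y)$ is smooth on $\R^2\times\HH^\sigma$.

Let $O\subset\KK$ be open, invariant and relatively compact. We denote by $\FF(O)$ the space of
regular functions with compact support in $O$. The functions $a,y_1,|y_2|^2,|y_3|^2,\dots$
separate the orbits of $\TT$. Using smooth functions of finitely many of them, we find for
each compact subset of $O$ an invariant $\chi\in\FF(O)$ equal to $1$ near this subset.

\begin{prop}\label{prop_avg}
Assume \eqref{rank}. Let $m\ge2$ and let $f$ be a smooth vector field on $P_mL^2$ such that
$\re\lag f(z),z\rag=0$. Let $O$ be as above, with $P_my\ne0$ on $\overline O$, and let
$g\in\FF(O)$. Let $J:\overline O\to\R^l$ be continuous and invariant, and let $\eta>0$.

Then there are $N\ge1/\eta$ and $\kappa\in C^\infty(\R\times\HH^\sigma,[-\eta,\eta])$, vanishing
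outside $(0,N)\times O$, with the following property. Every solution of \eqref{syst} with
$u=\kappa(t,\psi)$ and $\psi(0)\in O$ stays in $O$ and satisfies
\[
|J(\psi(t))-J(y(t/N))|\le\eta,\quad\forall t\in[0,N],
\]
where $y$ solves
\begin{equation}\label{ideal}
y'=g(y)f(P_my),\qquad y(0)=\psi(0).
\end{equation}
If $O$ and $g$ are unchanged by global phase rotations and $f$ commutes with them, then
$\kappa$ can be chosen independent of the global phase.
\end{prop}

The rest of this section proves this proposition.

\subsection{An averaging lemma}

A bounded operator $A$ on $\HH^\sigma$ defines a vector field on $\KK$ by
\[
\widehat A(y,a):=(Ay,q_A(y)),\qquad q_A(y):=2\re\lag Ay,y\rag_\sigma .
\]

\begin{lemme}\label{lem_q}
The function $q_A$ is continuous on $\KK$ if $A=iQ_j$, or if $A=X-X^*$ with $X$ homogeneous.
If operators $X_n$ of a fixed degree converge weakly-$*$ to $X$, then each coordinate of
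$\widehat{X_n-X_n^*}$ converges to that of $\widehat{X-X^*}$ uniformly on $\KK_R$.
\end{lemme}

\begin{proof}
For $\sigma=0,1,2$, the form $q_{iQ_j}(y)$ equals respectively
\[
0,\qquad2\re\int_Diy\,\nabla Q_j\cdot\nabla\overline y\,\md x,\qquad
2\re\lag i[H,Q_j]y,(1+H)y\rag .
\]
The commutator has order one, so Rellich's theorem gives the continuity. If $X$ has degree
$\omega$, then
\[
q_{X-X^*}(y)=2\re\sum_\lambda\big((1+\lambda+\omega_1)^\sigma-(1+\lambda)^\sigma\big)
\lag X\Pi_\lambda y,\Pi_{\lambda+\omega_1}y\rag .
\]
On $\KK_R$, the terms with $\lambda>L$ contribute at most $C_\omega\|X\|R/L$. The other terms
involve finitely many entries of $X$ and of $y$, and so does each coordinate of $(X-X^*)y$. A
weak-$*$ convergent sequence is bounded and converges entrywise, so the lemma follows.
\end{proof}

We call \emph{system} an equation on $\KK$ of the form
\[
\xi'=F(\tau,\xi)=\sum_lv_l(\tau,\xi)\widehat{A_l(\tau)}(\xi),\qquad\tau\in[0,1].
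\]
The sum is finite and the $A_l(\tau)$ are strongly continuous in $\tau$ on $\HH^\sigma$. The
$v_l$ are real and measurable in $\tau$. On each $\KK_R$ they are bounded and Lipschitz for the
norm, uniformly in $\tau$. The solutions of a system are unique, and
\begin{equation}\label{defect}
a-\|y\|_\sigma^2\ \text{ is constant along each solution.}
\end{equation}
The next lemma is a form of the classical averaging principle (see \cite{SVM} for finite
dimension).

\begin{lemme}\label{lem_avg}
Let $F_n$ and $F$ be systems. For each coordinate $p$, assume that the components
$F_n^p(\tau,\cdot)$ and $F^p(\tau,\cdot)$, for all $n$ and $\tau$, form a bounded equicontinuous
family on $\KK_R$, and that
\begin{equation}\label{weakcv}
\int_0^\tau(F_n^p-F^p)(\tau',\xi)\,\md\tau'\to0,\quad\forall(\tau,\xi)\in[0,1]\times\KK_R .
\end{equation}
Let $\xi_n:[0,1]\to\KK_R$ be solutions of $F_n$ with $\xi_n(0)\to\xi^0$. Then $\xi_n$ converges
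uniformly to the solution of $F$ issued from $\xi^0$. If all the flows preserve $\KK_R$, then they
are continuous and converge uniformly on $[0,1]\times\KK_R$.
\end{lemme}

\begin{proof}
Each coordinate of $\xi_n$ is Lipschitz in time, uniformly in $n$. By Ascoli's theorem a
subsequence converges uniformly to a curve $\xi$. In $\int F_n^p(\tau,\xi_n(\tau))\,\md\tau$,
replace $\xi_n$ by a step function close to $\xi$. By equicontinuity the error is small,
uniformly for large $n$, and \eqref{weakcv} applies on each step. So $\xi$ satisfies the integral
equation of $F$ in each coordinate. As $\xi$ is bounded and weakly continuous, the equation
holds in $\HH^\sigma\times\R$. Uniqueness gives the convergence of the whole sequence. Constant
sequences of systems give the continuity of the flows, and their uniform convergence follows by
compactness.
\end{proof}

By Lemma \ref{lem_q}, and because $\Gamma(\bt)$ is an isometry, each component of the fields
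$\widehat{iQ_j(\bt)}$, $\bt\in\R^2$, forms a bounded equicontinuous family on $\KK_R$. The same
is true for their means against uniformly bounded weights.

\subsection{Brackets with state dependent coefficients}

A skew-adjoint combination of the $Q_{j,\omega}$, with $j$ fixed, can be written as
\begin{equation}\label{Aw}
A=-i\,\M_{t_2}\M_{t_1}[w(\bt)Q_j(\bt)],
\end{equation}
where $w$ is a real trigonometric polynomial. A system is \emph{elementary in $O$} if it has the
form $\sum_lb_l(\tau)g_l\widehat{A_l}$ with $b_l\in L^\infty(0,1)$, $g_l\in\FF(O)$ and $A_l$ of the
form \eqref{Aw}. We fix $R$ such that $O\subset\KK_R$.

\begin{lemme}\label{lem_bracket}
Let $F=\sum_lg_l\widehat{A_l}$ be a finite sum with $g_l\in\FF(O)$ and $A_l\in\fg$ skew-adjoint.
The flow of $F$ is a uniform limit on $[0,1]\times\KK_R$ of flows of elementary systems in $O$
with smooth $b_l$.
\end{lemme}

\begin{proof}
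By Lemma \ref{lem_avg} the $b_l$ can be smoothed at the end. Let $\mathcal B$ be the space of
skew-adjoint finite sums of homogeneous operators. For $A\in\mathcal B$, differentiation along
$\widehat A$ preserves $\FF(O)$. Indeed $q_A$ is regular by Lemma \ref{lem_q}. Moreover a quadratic
form which is weakly continuous on bounded sets is given by a compact operator, and so is its
derivative along $y\mapsto Ay$. The condition on translates is preserved because the operators
$\Gamma(\bt)^{-1}A\Gamma(\bt)$ span a finite dimensional space. Since
$[\widehat A,\widehat B]=-\widehat{[A,B]}$, the finite sums $\sum g_l\widehat{A_l}$ with
$g_l\in\FF(O)$ and $A_l\in\mathcal B$ form a Lie algebra. Let $\mathcal R$ be the set of such
fields $F$ for which the flow of every real multiple of $F$ is a uniform limit of elementary
flows.

Let $F,F'\in\mathcal R$. Follow the fields $F/n$ and $F'/n$ in turn, each for a unit time, repeat
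this $n$ times, and rescale the time to $[0,1]$. The result is a limit of elementary flows, since
flows are uniformly continuous on $\KK_R$. By Taylor's formula and Gr\"onwall's lemma, it differs
from the flow of $F+F'$ by $O(1/n)$ in norm, uniformly on $[0,1]\times\KK_R$. The four fields
$F/\sqrt n$, $F'/\sqrt n$, $-F/\sqrt n$, $-F'/\sqrt n$ give in the same way the flow of $[F,F']$,
up to $O(n^{-1/2})$. So $\mathcal R$ is a Lie algebra.

Let $\mathfrak r$ be the real space of those $A\in\mathcal B$ such that $g\widehat A\in\mathcal R$
for all $g\in\FF(O)$. It contains the operators \eqref{Aw}. Let $A,B\in\mathfrak r$, let
$g\in\FF(O)$, and let $\chi\in\FF(O)$ equal $1$ near the support of $g$. Then
\[
g\,[\widehat A,\widehat B]=[g\widehat A,\chi\widehat B]+(\widehat Bg)\,\widehat A\in\mathcal R .
\]
So $\mathfrak r$ is a Lie algebra, and it contains all skew-adjoint elements of $\fl$.

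Finally fix $\omega$. The operators $X$ of degree $\omega$ with $X-X^*\in\mathfrak r$ form a real
space containing $\fl_\omega$. By Lemmas \ref{lem_q} and \ref{lem_avg}, this space is sequentially
weak-$*$ closed. Bounded sets of operators on $L^2$ are weak-$*$ metrizable. By the
Krein--\v Smulian theorem, the space is weak-$*$ closed, so it contains $\fg_\omega$. Hence
$\mathfrak r$ contains all skew-adjoint elements of $\fg$.
\end{proof}

\subsection{Proof of Proposition \ref{prop_avg}}

Let $(A_l)$ be a basis of $\mathfrak{su}(P_mL^2)$. For $z\ne0$, the vectors $A_lz$ span the
tangent space of the sphere through $z$. So $f(z)=\sum_lc_l(z)A_lz$, where the solution $c(z)$ of
least Euclidean norm is smooth for $z\neq0$. Choose an invariant $\chi\in\FF(O)$ equal to $1$ on
an invariant open neighbourhood $O'$ of the support of $g$. Then $gc_l\in\FF(O')$. By Proposition
\ref{prop_su} and Lemma \ref{lem_bracket}, it is enough to approximate, instead of \eqref{ideal},
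an elementary system in $O'$ with smooth $b_l$:
\begin{equation}\label{elem}
y'=-i\sum_lb_l(\tau)g_l(y)\,\M_{t_2}\M_{t_1}[w_l(\bt)Q_{j_l}(\bt)]\,y .
\end{equation}

Let $c,N,\varepsilon>0$. For $t\in[0,N]$ we put $\tau:=t/N$ and
\[
v_j(t,\psi):=\sum_{l\,:\,j_l=j}b_l(\tau)\,w_l(t,c\tau)\,g_l\big(\Gamma(t,c\tau)^{-1}\psi\big).
\]
These functions vanish outside $O'$ and are bounded independently of $c$ and $N$. For
$c>\sup|v_2|$ we define the smooth feedback law
\begin{equation}\label{kappa}
\kappa(t,\psi):=\frac{v_1(t,\psi)}N+\chi(\psi)\sqrt{\frac{2(c+v_2(t,\psi))}N}\,
\sin\Big(\frac t\varepsilon\Big).
\end{equation}
We use the unknown $y=e^{itH}\psi$ and the time $\tau$, and we take three successive limits by
Lemma \ref{lem_avg}. The equicontinuity was noted after that lemma. For fixed $\xi$, each
component of the field is a finite sum of products of a continuous function of $\tau$ by an
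almost periodic function of the fast variable. This gives \eqref{weakcv}.

\emph{First step: $\varepsilon\to0$.} Since $\chi^2v_2=v_2$, the limit system is
\[
iy'=v_1Q_1(N\tau,0)y+\Big(c\chi^2+v_2+\frac{v_1^2}N\Big)Q_2(N\tau,0)y .
\]

\emph{Second step: $N\to\infty$.} The term $v_1^2/N$ disappears. Since $\M_{t_1}Q_2(t_1,0)=Z$, the
limit system is
\[
iy'=c\chi(y)^2Zy+\sum_lb_l(\tau)\,g_l(e^{ic\tau Z}y)\,
\M_{t_1}\big[w_l(t_1,c\tau)Q_{j_l}(t_1,0)\big]y .
\]
A solution starting outside $O'$ is $e^{-ic\chi(y(0))^2\tau Z}y(0)$. It stays on an orbit of
$\TT$, while the solution of \eqref{elem} is constant. So $J$ takes the same value on both. By
uniqueness, a solution starting in $O'$ stays in $O'$, where $\chi=1$. Then
$\tilde y:=e^{ic\tau Z}y$ solves
\[
i\tilde y'=\sum_lb_l(\tau)\,g_l(\tilde y)\,
\M_{t_1}\big[w_l(t_1,c\tau)Q_{j_l}(t_1,c\tau)\big]\tilde y .
\]

\emph{Third step: $c\to\infty$.} The limit of the last system is \eqref{elem}.

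The three convergences are uniform with respect to time and to the initial state. The function
$J$ is uniformly continuous and does not see the changes of unknown. We therefore choose $c$
large, then $N$ large, then $\varepsilon$ small. Taking $N$ large also ensures $|\kappa|\le\eta$.
Finally we multiply $\kappa$ by a function of $C_c^\infty((0,N),[0,1])$ which equals $1$ outside a
set of small measure. By Lemma \ref{lem_avg} this changes the flow arbitrarily little. The motion
is free on the invariant complement of $O$, so solutions neither enter nor leave $O$.

Under the last assumption of the proposition, the $c_l$ do not depend on the global phase. Regular
functions with this property are stable under products and under the derivations $\widehat A$,
and they include the cutoffs we need. We repeat the proof with these functions only. \qed

\section{Global stabilization}\label{sect_stab}

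We assume \eqref{rank} and fix $s$ and $\bar u$. We may suppose $\bar u\le1$.

\subsection{Moves and sweeps}

For $y\in S^s$ and $k\ge1$ we set
\[
r(y):=\re y_1,\qquad\rho_k(y):=\frac{\|(1-P_{k-1})(y-r\phi)\|_s}{1+r},
\]
with $\rho_k(-\phi):=+\infty$. These functions are invariant. For $y\ne-\phi$, the sequence
$\rho_k(y)$ decreases to $0$. We have $\rho_1^2\ge(1-r)/(1+r)$. So $\rho_1<1$ implies $r>0$, and
$\rho_1(y)$ is comparable to $\|y-\phi\|_s$ as soon as one of them is small. We put
\[
\delta:=10^{-2},\qquad\ell_j:=2^{-j}\delta^2 .
\]

A \emph{move} is a feedback law given by Proposition \ref{prop_avg}. It is \emph{active} if the
state lies in its set $O$; otherwise the motion is free. We write $\psi^-$ and $\psi^+$ for the
states before and after the move. Each move has a \emph{precision} $\eta>0$, which we are free to
choose. We apply Proposition \ref{prop_avg} with a small enough error to get $|\kappa|\le\eta\bar u$,
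$N\ge1/\eta$ and the estimates below.

We describe $O$ and $g$ on the sphere, where $g$ is a product of smooth cutoffs with values in
$[0,1]$. The formulas extend to $\KK$ on replacing $\|y\|_\sigma^2$ by $a$. In each case
$\|y\|_\sigma$ is bounded above and $\|P_my\|_0$ is bounded below on $O\cap S$. We add slightly
weaker bounds to the definition of $O$ in $\KK$ and cut $g$ off accordingly. This changes nothing
on the sphere.

\paragraph{The move $B_k$, $k\ge2$.} We take $\sigma=0$, $m=k+1$ and
\[
O=\{|y_k|^2+|y_{k+1}|^2>\delta^2/4\},\qquad f=\tfrac\pi2(y_{k+1}\phi_k-y_k\phi_{k+1}),
\]
with $g=1$ where $|y_k|^2+|y_{k+1}|^2\ge\delta^2$. The flow \eqref{ideal} preserves this sum. If the
sum is at least $\delta^2$, then $|y_k|$ and $|y_{k+1}|$ are exchanged at time $1$. So in all cases
\begin{equation}\label{Bk}
|\psi_k^+|\le\max(\delta,|\psi_{k+1}^-|)+\eta .
\end{equation}

\paragraph{The move $B_1$.} We take $\sigma=0$, $m=2$, $p:=\re y_2$ and
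\[
O=\{r<-1/40\},\qquad f=10^3\big(\|P_2y\|_0^2\,\phi_2-p\,P_2y\big),
\]
with $g=1$ where $r\le-1/20$. Along \eqref{ideal}, $r'=-10^3gpr$ and $p'\ge10^3gr^2$. So $p$ is
nondecreasing and $r^2+\min(p,0)^2$ is nonincreasing. As $|p|\le1$, we have $r>-1/20$ at some time
in $[0,1]$. If $y(0)\in O$ and $|y_2(0)|\le2\delta$, we get $r(1)^2\le1/400+4\delta^2$. Hence, for
$\eta\le\delta$,
\begin{equation}\label{B1}
|\psi_2^-|\le2\delta\ \Longrightarrow\ r(\psi^+)\ge-1/10 .
\end{equation}

\paragraph{The move $G_{j,k}$, $j\ge0$, $k\ge1$.} We take $\sigma=s$, $m=k+1$ and
\begin{gather*}
O=\{r>-1/2,\ \rho_{k+1}<1/4,\ \rho_k>\ell_j/2,\ \rho_1<128\,\ell_j\},\\
g=1\ \text{ on }\ \{r\ge-1/4,\ \rho_{k+1}\le1/8,\ \rho_k\ge\ell_j,\ \rho_1\le64\,\ell_j\},\\
f=L\big(\|P_my\|_0^2\,\phi-r\,P_my\big),
\end{gather*}
where $L$ is large. \emph{For $j=0$, the upper bounds on $\rho_1$ are omitted}, here and in
\eqref{hypG} and Lemma \ref{lem_sweep} b). On $O\cap S$ we have $\|(1-P_k)y\|_s\le1/2$, hence
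$\|P_my\|_0^2\ge3/4$. Let $w:=P_m(y-r\phi)/(1+r)$. Along \eqref{ideal},
\[
r'=Lg\,(\|P_my\|_0^2-r^2)\ge0,\qquad w'=-Lg\,\frac{r+\|P_my\|_0^2}{1+r}\,w ,
\]
and $(1-P_m)y$ is constant. The fraction is at least $1/8$ on $O$. So every $\rho_l$ is
nonincreasing. Since $\rho_1>\ell_j/2$ on $O$, we obtain for any two times $t_0\le t$ during the
move
\begin{equation}\label{G1}
r(\psi(t))\ge r(\psi(t_0))-\eta,\qquad\rho_1(\psi(t))\le(1+\eta)\rho_1(\psi(t_0)).
\end{equation}
Assume now that
\begin{equation}\label{hypG}
r(\psi^-)\ge-1/4,\qquad\rho_{k+1}(\psi^-)\le1/8,\qquad\rho_1(\psi^-)\le64\,\ell_j .
\end{equation}
These inequalities persist along \eqref{ideal}. Either $\rho_k\le\ell_j$ at some time, and then also
at time $1$. Or $g=1$ throughout, and the $k$-th coordinate of $w$ is multiplied by at most
$e^{-L/8}$. For $L$ large, \eqref{hypG} therefore implies
\begin{equation}\label{G2}
\rho_k(\psi^+)\le\max\big(\ell_j,\rho_{k+1}(\psi^-)\big)+\eta\,\ell_j .
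\end{equation}

Estimates \eqref{Bk}--\eqref{G2} also hold when the move is not active, whatever its duration. The
\emph{sweep $B$ from $K$} is the sequence $B_K,B_{K-1},\dots,B_1$. The \emph{sweep $G_j$ from $K$} is
the sequence $G_{j,K},\dots,G_{j,1}$. Free motion is allowed between moves.

\begin{lemme}\label{lem_sweep}
Consider a sequence of moves whose precisions have sum at most $\delta$.
\begin{enumerate}[a)]
\item If $|\psi_{K+1}|\le\delta$ before the sweep $B$ from $K$, then $r\ge-1/10$ after it.
\item If $r\ge-1/10$, $\rho_{K+1}\le\ell_j$ and $\rho_1\le32\,\ell_j$ before the sweep $G_j$ from $K$,
then $\rho_1\le2\ell_j$ after it.
\item If $\rho_1(\psi(t_0))\le12\,\ell_0$, then $\rho_1(\psi(t))\le2\rho_1(\psi(t_0))$ for $t\ge t_0$
during the whole sequence.
\end{enumerate}
\end{lemme}

\begin{proof}
By \eqref{Bk}, $|\psi_2|\le2\delta$ after $B_2$, so \eqref{B1} gives a). The product of the factors
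$1+\eta$ is less than $2$. By \eqref{G1}, \eqref{G2} and descending induction on $k$, condition
\eqref{hypG} holds before $G_{j,k}$ and $\rho_k\le(1+\sum\eta)\ell_j$ after it, where the sum is over
the moves already made. This gives b). No move $B_k$ is active while $\rho_1\le\delta/4=25\,\ell_0$.
So c) follows from \eqref{G1}.
\end{proof}

\begin{rmq}
Every state has a nearly empty mode of high energy. The sweep $B$ brings this vacancy down to
$\phi_2$ and uses it to move away from $-\phi$. This step has no finite dimensional counterpart.
\end{rmq}

\subsection{The autonomous feedback law}\label{sect_auto}

We prove that \eqref{rank} implies ii). Take one copy of each move, with precisions $\eta_\iota$ of
total sum at most $\delta$. Order the moves from left to right as follows:
\begin{equation}\label{order}
(\dots,B_2,B_1),\ (\dots,G_{0,2},G_{0,1}),\ \dots,\ (\dots,G_{2,2},G_{2,1}),\ (\dots,G_{1,2},G_{1,1}).
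\end{equation}
Thus $B$ comes first, then $G_0$, then the $G_j$ with $j\ge1$ by decreasing $j$. This ordered set
contains no infinite increasing sequence.

\paragraph{Definition of the feedback.} Let $O_\iota,N_\iota,\kappa_\iota$ be the data of the move
$\iota$. Choose disjoint open intervals $I'_\iota\subset(0,1)$, placed in the order \eqref{order}.
Choose $\nu_\iota>0$, intervals $I_\iota=[\theta_\iota,\theta_\iota+\nu_\iota N_\iota]\subset I'_\iota$,
and functions $b_\iota\in C_c^\infty(I'_\iota,[0,1])$ equal to $1$ on $I_\iota$. Note that
$\nu_\iota\le\eta_\iota$. Let $\chi_\iota:S^s\to[0,1]$ be smooth, invariant and equal to $1$ on $O_\iota$,
with support in the set obtained by relaxing each constant in the definition of $O_\iota$ by ten
percent.

Each of these supports avoids a neighbourhood of $\phi$. They form a locally finite family in
$S^s\setminus\{\phi\}$. Indeed, the supports for $G_{j,k}$ shrink to $\phi$ as $j\to\infty$, uniformly in
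$k$. For $B_k$, and for $G_{j,k}$ with $j$ fixed, the norm $\|(1-P_{k-1})y\|_s$ is bounded below on the
support, independently of $k\ge2$. For $\theta\in[0,1)$ we set
\begin{equation}\label{law}
\begin{aligned}
U(\theta,\psi)&:=\sum_\iota\kappa_\iota\Big(\frac{\theta-\theta_\iota}{\nu_\iota},\psi\Big),\\
\Omega(\theta,\psi)&:=\|\psi-\phi\|_0^2\Big(1-\sum_\iota b_\iota(\theta)\chi_\iota(\psi)\Big)
+\sum_\iota\nu_\iota b_\iota(\theta)\chi_\iota(\psi).
\end{aligned}
\end{equation}
At most one term of each sum is nonzero, so $|U|\le\bar u$ and $0\le\Omega\le4$. For $\psi\ne\phi$, the
functions $U$ and $\Omega$ are smooth and $\Omega>0$. Since $\eta_\iota\to0$, both tend to $0$ as
$\psi\to\phi$, uniformly in $\theta$. So they are continuous.

\paragraph{Well-posedness.} Let $\psi(t_0)\ne\phi$. There is a unique local solution, which we now
describe. If $\theta\in I_\iota$ and $\psi\in O_\iota$, then $\dot\theta=\nu_\iota$, and $\psi$ performs the
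move $\iota$ until $\theta$ leaves $I_\iota$. During this time $\psi$ stays in $O_\iota$, so $\psi\ne\phi$.
At all other times $\psi$ moves freely on an orbit of $\TT$. This orbit is compact and does not contain
$\phi$. So it meets finitely many $O_\iota$, and $\Omega$ is bounded below on it. Hence the next active
move, or the value $\theta=1$, is reached in finite time.

The active moves of one turn of $\theta$ form an increasing sequence for \eqref{order}. So they are
finitely many, and each turn ends in finite time. A complete turn lasts at least $1/4$. The solution is
therefore global and makes infinitely many turns.

\paragraph{Convergence and stability.} In a complete turn, each block of \eqref{order} acts as a sweep
from $K$ for every large $K$, because the earlier moves of the block are not active. So the assumptions
on $\psi_{K+1}$ and $\rho_{K+1}$ in Lemma \ref{lem_sweep} are satisfied. By a), by b) with $j=0$, and by
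c), we have $\rho_1\le4\ell_0$ at the end of any complete turn, whatever the initial state.

Suppose that a turn starts with $\rho_1=\varrho\in(0,4\ell_0]$. Choose $j\ge1$ such that
$8\ell_j<\varrho\le16\ell_j$. By c), $\rho_1\le2\varrho\le32\ell_j$ during the turn. By b), $\rho_1\le2\ell_j$
after the sweep $G_j$. By c) again, $\rho_1\le4\ell_j<\varrho/2$ at the end of the turn. This proves that
$\rho_1(\psi(t))\to0$. Applying c) to the first incomplete turn, we also get
\begin{equation}\label{stab}
0<\rho_1(\psi(t_0))\le2\ell_0\ \Longrightarrow\ \rho_1(\psi(t))\le4\rho_1(\psi(t_0)),\quad\forall t\ge t_0 .
\end{equation}
Finally, the points $(\theta,\phi)$ are equilibria. A solution leaving one of them would first take
arbitrarily small positive values of $\rho_1$, which contradicts \eqref{stab}. This proves ii). \qed

\subsection{The time-varying feedback law}

We prove that \eqref{rank} implies iii). Each sweep must now start from an index fixed in advance. The
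next lemma says how to choose it.

\begin{lemme}\label{lem_tail}
Let $T\ge0$ and $n\ge1$. There is $K=K(T,n)$ such that, for $t_0\in[0,T]$, every solution of \eqref{syst}
with $|u|\le1$ and $\|\psi(t_0)\|_s\le n$ satisfies
\[
\|(1-P_K)\psi(T)\|_s^2\le\|(1-P_n)\psi(t_0)\|_s^2+1/n .
\]
\end{lemme}

\begin{proof}
Free motion preserves these norms, so we may assume $t_0=0$. Suppose that the inequality fails for each
$K$, for some $\psi^K$ and $u_K$. By Gr\"onwall's lemma the curves $e^{itH}\psi^K$ stay in some $\KK_R$,
with $\sigma=s$. Along a subsequence, $\psi^K(0)$ converges in $\KK$, and $u_K$ and $u_K^2$ converge
weakly-$*$ in $L^\infty(0,T)$. By Lemma \ref{lem_avg} the curves converge to a solution $(y,a)$ of a
system. For each fixed $l$ we get
\[
a(T)-\|P_ly(T)\|_s^2\ge a(0)-\|P_ny(0)\|_s^2+1/n\ge a(0)-\|y(0)\|_s^2+1/n .
\]
Letting $l\to\infty$ contradicts \eqref{defect}.
\end{proof}

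We define $U(t,\psi)$ by placing moves one after the other on $[0,+\infty)$. Each occurrence of a move has
its own precision, and the total sum of the precisions is at most $\delta$. Stage $n=1,2,\dots$ consists
of the sweeps $B,G_0,G_1,\dots,G_n$, in this order. A sweep of stage $n$ which begins at time $T$ starts
from $K(T,n)$. The function $U$ is smooth and bounded by $\bar u$, and the closed-loop system is globally
well posed. Lemma \ref{lem_sweep} c) gives the stability.

Consider a solution and fix $j_0$. By Lemma \ref{lem_tail}, for $n$ large we have
$\|(1-P_K)\psi\|_s\le\ell_{j_0}/2$ at the beginning of each sweep of stage $n$. By Lemma \ref{lem_sweep},
$r\ge-1/10$ after $B$ and $\rho_1\le2\ell_0$ after $G_0$. Since $2\ell_{j-1}\le32\ell_j$, induction gives
$\rho_1\le2\ell_j$ after $G_j$ for all $j\le j_0$. From then on $\rho_1\le4\ell_{j_0}$, by c). As $j_0$ is
arbitrary, iii) holds. \qed

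\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{main}]
Statement i) implies \eqref{rank} by Proposition \ref{prop_rank}, and \eqref{rank} implies ii) and iii).
Assume ii) or iii). Then every state of $S^s$ can be steered arbitrarily close to $\phi$. By density and
unitarity, the same holds for every state of $S$. If $\psi$ solves \eqref{syst} with control $u$, then
$\overline{\psi(T-t)}$ solves it with control $u(T-t)$. So $\phi$ can be steered arbitrarily close to any
state, and i) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
The statement does not involve the global phase, so we may assume \eqref{gauge}. Then \eqref{rank} holds.
We follow Section \ref{sect_auto} with other moves. For $k\ge2$ let
$\tilde\rho_k(y):=\|(1-P_{k-1})y\|_s/|y_1|$. For $j\in\Z$ and $k\ge2$, define $\widetilde G_{j,k}$ by
$\sigma=s$, $m=k$ and
\begin{gather*}
O=\{\tilde\rho_k>\ell_j/2,\ \tilde\rho_2<128\,\ell_j\},\qquad
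g=1\text{ on }\{\tilde\rho_k\ge\ell_j,\ \tilde\rho_2\le64\,\ell_j\},\\
f=L\big(\|P_my\|_0^2\,y_1\phi-|y_1|^2P_my\big).
\end{gather*}
On $O\cap S$, $\|y\|_s$ is bounded above and $|y_1|$ is bounded below, and we extend $O$ to $\KK$ with
such bounds. By Proposition \ref{prop_avg}, the move can be chosen independent of the global phase. Along
\eqref{ideal}, $|y_1|$ is nondecreasing and
\[
(y_l/y_1)'=-Lg\,\|P_my\|_0^2\;y_l/y_1,\qquad2\le l\le m .
\]
As for \eqref{G1} and \eqref{G2}, the move multiplies $\tilde\rho_2$ by at most $1+\eta$, and
\[
\tilde\rho_2(\psi^-)\le64\,\ell_j\ \Longrightarrow\
\tilde\rho_k(\psi^+)\le\max\big(\ell_j,\tilde\rho_{k+1}(\psi^-)\big)+\eta\,\ell_j .
\]

Order the moves by decreasing $j$, and for each $j$ by decreasing $k$. Use \eqref{law} with phase
independent $\chi_\iota$, and with $|\psi_1|^2(1-|\psi_1|^2)$ in place of $\|\psi-\phi\|_0^2$. The supports of
the $\chi_\iota$ are locally finite in $\{0<|\psi_1|<1\}$, and each lies at a positive distance from the
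complement of this set. So $U$ and $\Omega$ have the stated regularity, and they vanish on the complement.

Let $\tilde\rho_2=\varrho\in(0,+\infty)$ at some time. Until the end of the turn, $\tilde\rho_2\le2\varrho$. So
the active moves have $\ell_j<4\varrho$, and they are again finitely many. If the turn is complete, the sweep
with $8\ell_j<\varrho\le16\ell_j$ ensures that it ends with $\tilde\rho_2<\varrho/2$. This gives global
existence, stability and convergence, as well as uniqueness from $\CC$.

It remains to prove uniqueness from $\{\psi_1=0\}$. In the situation above, the first active move has
$128\ell_j>\varrho$, and $\ell_j$ does not decrease during the turn. By the definition of the sets $O$, we
have $\tilde\rho_2\ge\varrho/256$ until the end of the turn. A complete turn lasts at least $1/4$. So
$\tilde\rho_2$ cannot come down from $+\infty$ in finite time, and solutions starting with $\psi_1=0$ are free.
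\end{proof}

\begin{proof}[Proof of Corollary \ref{coro}]
The assumptions are not affected by the normalization \eqref{gauge}. As the spectrum is simple,
$Q_{j,\Lambda_k}\phi=\lag Q_j\phi,\phi_k\rag\phi_k$. So \eqref{rank} holds. It implies ii), hence i), and
Theorems \ref{main} and \ref{main2} apply.
\end{proof}

\section{Conclusion, open problems and perspectives}

For system \eqref{syst}, normalized by \eqref{gauge}, lack of approximate controllability is the only
obstruction to global stabilization of the ground state by the two classes of feedback laws considered
here. Each move \eqref{kappa} has the form $\alpha+\beta\sin(t/\varepsilon)$ of \cite{CGLT,Mo}. Averaging is
only used on bounded time intervals, and each move has its own $\varepsilon$. In particular, we neither use
nor prove the averaging property on an infinite horizon which is asked about in \cite{Mo}.

The parameters of the moves come from compactness arguments, so we obtain no rate of convergence. It would
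be useful to make them explicit under quantitative coupling assumptions. Our feedback laws also depend on
$s$ and, like those of \cite{BN,Mo}, use the full wave function. Finally, we do not know whether $\Omega$ can
be taken constant in \eqref{osc}, that is, whether approximate controllability alone implies stabilizability
by a time-periodic feedback.

\end{document}
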